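# An elementary proof of the dual reformulation of two-stage robust nonlinear optimization

Claude

*Autonomous unpublished manuscript*

De Ruiter, Zhen and den Hertog showed that a two-stage robust model that is convex in its wait-and-see decisions is equivalent to one that is linear in them. Their theorem requires fixed recourse, closed convex recourse functions, a nonempty polyhedral uncertainty set and a Slater-type recourse condition. Its proof calls on Lagrangian duality, the formula for the conjugate of a sum, and linear programming duality.

We prove the theorem under the same assumptions without calling on any of these results. Both the dual scenarios and the dual wait-and-see decisions are obtained from one lemma, which minimizes the violation of a system of inequalities over a ball and lets the ball grow. The only tool from analysis is compactness in $\mathbb R^n$. The uncertainty set may be unbounded, and the recourse functions may take the value $+\infty$ provided that perspectives are taken to be closed.

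*Key words:* Adjustable robust optimization, duality, Slater condition, convex Farkas lemma, least squares.

## 1. Introduction

In adjustable robust optimization, some decisions are postponed until the uncertain parameter has been observed (Ben-Tal et al., 2004). Standard solution methods, such as linear decision rules and Fourier-Motzkin elimination (Zhen et al., 2018), work when the postponed decisions enter the model linearly. De Ruiter et al. (2018, 2023) brought convex models within reach of these methods. Their Theorem 1 turns a two-stage robust convex model with fixed recourse and polyhedral uncertainty into an equivalent two-stage robust linear model. It extends the result of Bertsimas and de Ruiter (2016) for linear models.

The preprint and the journal version argue in the same way. They apply Lagrangian duality to the recourse problem, split the conjugate of a sum, exchange two suprema, and apply linear programming duality. The first two steps can be replaced by a single citation of Zhen et al. (2021, Theorem 2). In either form, the difficulty lies in the results that are cited. It comes largely from the weak form of the Slater condition: affine inequalities need not hold strictly, and the domains need not have interior points. The classical treatment of this case uses a special separation theorem for polyhedra (Rockafellar, 1970, Theorem 20.2).

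There is another tradition, in which multipliers are limits of normalized constraint violations. McShane (1973) used a quadratic penalty for this purpose; see Haeser and Santos (2024) for a recent account. Hestenes (1975) and Bertsekas and Ozdaglar (2002) exploited the fact that the approximating points violate every constraint with a positive multiplier. The closest work to ours is Bertsekas et al. (2006), which develops this idea for convex programs. We borrow it from these authors to handle the affine constraints. For linear systems, Dax (1997) proves Farkas' lemma by least squares.

Our contributions are the following:

1. We give a complete proof of the theorem of de Ruiter et al., under their recourse assumption and for any nonempty polyhedral uncertainty set of their form. One lemma, applied twice, replaces the three imported theorems. We keep their idea of exchanging the two suprema.

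2. We prove that lemma with a single nearest-point problem. Its statement, the convex Farkas lemma, is classical. The saving over the penalty arguments comes from treating the objective as one more inequality that may be violated. There is then no penalty weight, and neither the minimizers nor their objective values need to converge.

In §2 we state the two models and give the proof. In §3 we compare it with the earlier proofs and explain the conventions that the statement needs. We conclude in §4.

**Notation.** For $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$, the domain $\operatorname{dom}(g)$ is the set on which $g$ is finite, and $g^*(u)=\sup_{y\in\operatorname{dom}(g)}\{u^\top y-g(y)\}$. We call $g$ proper if its domain is nonempty and closed if it is lower semicontinuous. The interior of a set $\mathcal C$ relative to its affine hull is $\operatorname{ri}(\mathcal C)$. Norms are Euclidean. Vector inequalities and the positive part $a_+=\max\{a,0\}$ are componentwise. We set $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

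## 2. Linear dual formulation

### 2.1. Framework

The primal model is

$$
\inf_{x\in\mathcal X}\ \sup_{\zeta\in\mathcal U}\ \inf_y\left\{f_0(x)+g_0(y)\ \middle|\ \begin{array}{l}\zeta^\top F_{i,\cdot}(x)+f_i(x)+g_i(y)\le0,\quad i=1,\dots,m_1\\ A(\zeta)x+By=b(\zeta)\end{array}\right\}.\tag{1}
$$

The set $\mathcal X\subseteq\mathbb R^{n_x}$ and the real-valued functions $f_i$ and $F_{i,l}$ are arbitrary. The functions $g_0,\dots,g_{m_1}:\mathbb R^{n_y}\to\mathbb R\cup\{\infty\}$ are proper, closed and convex. Neither they nor the matrix $B$ depend on $\zeta$. The uncertain data and the uncertainty set are

$$
A(\zeta)=A^0+\sum_{l=1}^{n_\zeta}A^l\zeta_l,\qquad b(\zeta)=b^0+\sum_{l=1}^{n_\zeta}b^l\zeta_l,\qquad \mathcal U=\{\zeta\ge0: D\zeta\le d\},\tag{2}
$$

with $D\in\mathbb R^{p\times n_\zeta}$. The following assumption is that of de Ruiter et al. (2018).

**Assumption 1 (Strong relatively complete recourse).** *For each $x\in\mathcal X$ and $\zeta\in\mathcal U$, some $\bar y\in\bigcap_{i=0}^{m_1}\operatorname{ri}(\operatorname{dom}(g_i))$ satisfies the constraints of (1), with strict inequality in constraint $i$ whenever $g_i$ is not affine.*

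The dualized model is

$$
\begin{aligned}
\inf_{x\in\mathcal X}\ \sup_{(u,v,w,z)\in\mathcal V}\ \inf_{\lambda\ge0}\Bigg\{&\sum_{i=0}^{m_1}v_if_i(x)+d^\top\lambda+w^\top(A^0x-b^0)-\sum_{i=0}^{m_1}z_i\ \Bigg|\\
&\sum_{j=1}^pD_{j,l}\lambda_j\ge w^\top(A^lx-b^l)+\sum_{i=1}^{m_1}v_iF_{i,l}(x),\quad l=1,\dots,n_\zeta\Bigg\},
\end{aligned}\tag{3}
$$

where $u_i\in\mathbb R^{n_y}$ and

$$
\mathcal V=\left\{(u,v,w,z):\ v\ge0,\ v_0=1,\ \ v_ig_i^*\!\left(\tfrac{u_i}{v_i}\right)\le z_i,\ i=0,\dots,m_1,\ \ \sum_{i=0}^{m_1}u_i=-B^\top w\right\}.
$$

The perspective in $\mathcal V$ is

$$
v_ig_i^*\!\left(\tfrac{u_i}{v_i}\right)=\sup_{y\in\operatorname{dom}(g_i)}\{u_i^\top y-v_ig_i(y)\}.\tag{4}
$$

For $v_i>0$ this is the definition of $g_i^*$ multiplied by $v_i$. For $v_i=0$ it is the usual closed perspective (Zhen et al., 2021, Definition 4). If $g_i$ is real-valued, its value at $v_i=0$ is $0$ for $u_i=0$ and $\infty$ otherwise, exactly as in de Ruiter et al. (2018).

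In either model, the *worst-case cost* of $x\in\mathcal X$ is the value of the inner sup-inf. We call $x$ *feasible* if this cost is less than $+\infty$.

### 2.2. Multipliers from least violations

**Lemma 1.** *Let $h_0,\dots,h_m:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be closed and convex. Put $h=(h_0,\dots,h_m)$ and $\mathcal C=\bigcap_{j=0}^m\operatorname{dom}(h_j)$. Suppose that*

*(a) no $s\in\mathcal C$ satisfies $h_0(s)<0$ and $h_j(s)\le0$ for $j=1,\dots,m$;*

*(b) some $\bar s\in\operatorname{ri}(\mathcal C)$ satisfies $h_j(\bar s)\le0$ for $j=1,\dots,m$, strictly whenever $h_j$ is not affine on $\mathcal C$.*

*Then there is a $\mu\ge0$ with $\mu_0=1$ such that $\mu^\top h(s)\ge0$ for all $s\in\mathcal C$.*

*Proof.* Let $e_0=(1,0,\dots,0)$, and for $k=1,2,\dots$ let

$$
\mathcal K_k=\left\{a\in\mathbb R^{m+1}:\ a\ge h(s)+e_0/k\ \text{ for some } s\in\mathcal C \text{ with } \|s-\bar s\|\le k\right\}.
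$$

This set is nonempty and convex. It is closed because the ball is compact and the $h_j$ are lower semicontinuous. By (a) it does not contain the origin. Let $a^k\ne0$ be its point nearest to the origin, and let $s^k$ be a corresponding $s$. The shortest vector that dominates a given vector is its positive part, so

$$
a^k=\left(h(s^k)+e_0/k\right)_+.\tag{5}
$$

For $a\in\mathcal K_k$, the function $t\mapsto\|a^k+t(a-a^k)\|^2$ is minimized on $[0,1]$ at $t=0$. Its derivative there is nonnegative, which gives

$$
(a^k)^\top a\ge\|a^k\|^2>0.\tag{6}
$$

Pass to a subsequence along which $a^k/\|a^k\|$ converges to a unit vector $\mu\ge0$. Any fixed $s\in\mathcal C$ lies in the $k$-th ball for large $k$. Substituting $a=h(s)+e_0/k$ in (6), dividing by $\|a^k\|$ and taking the limit yields

$$
\mu^\top h(s)\ge0\qquad\text{for all } s\in\mathcal C.\tag{7}
$$

It remains to show that $\mu_0>0$, for then we can divide by $\mu_0$.

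Suppose that $\mu_0=0$. For large $k$ in the subsequence, $\mu_j>0$ implies $a_j^k>0$, and hence $h_j(s^k)>0$ by (5). Fix such a $k$. Since $\mu\ne0$, we have $\mu^\top h(s^k)>0$.

By (b), every term of $\mu^\top h(\bar s)$ is nonpositive, so by (7) every term is zero. Thus $\mu_j>0$ only if $h_j$ is affine on $\mathcal C$. The function $\mu^\top h$ is therefore affine on $\mathcal C$, zero at $\bar s$ and positive at $s^k$. It is then negative at $\bar s+\varepsilon(\bar s-s^k)$, which lies in $\mathcal C$ for small $\varepsilon>0$ because $\bar s\in\operatorname{ri}(\mathcal C)$. This contradicts (7). $\square$

The lemma also covers affine equations. We enter each as two opposite inequalities, and the difference of their multipliers is a multiplier of arbitrary sign.

### 2.3. Consecutive dualization

**Theorem 1 (de Ruiter et al., 2018).** *Let the set $\mathcal U$ in (2) be nonempty and let Assumption 1 hold. Then every $x\in\mathcal X$ has the same worst-case cost in (1) and in (3), as an element of $[-\infty,\infty]$. In particular, the two models have the same feasible here-and-now decisions and the same optimal value.*

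*Proof.* Fix $x\in\mathcal X$ and write $\xi=(u,v,w,z)$. Let $P(\zeta)$ and $R(\xi)$ be the innermost infima in (1) and (3), respectively. Put

$$
c_0(\zeta)=f_0(x),\qquad c_i(\zeta)=\zeta^\top F_{i,\cdot}(x)+f_i(x)\quad(i\ge1),\qquad r(\zeta)=A(\zeta)x-b(\zeta),
$$

and define

$$
L(\zeta,\xi)=\sum_{i=0}^{m_1}v_ic_i(\zeta)+w^\top r(\zeta)-\sum_{i=0}^{m_1}z_i.
$$

We show that

$$
P(\zeta)=\sup_{\xi\in\mathcal V}L(\zeta,\xi)\quad(\zeta\in\mathcal U),\qquad\qquad R(\xi)=\sup_{\zeta\in\mathcal U}L(\zeta,\xi)\quad(\xi\in\mathcal V).\tag{8}
$$

Both worst-case costs then equal the supremum of $L$ over $\mathcal U\times\mathcal V$, which proves the theorem.

*The first identity.* Fix $\zeta\in\mathcal U$ and drop it from $c_i$ and $r$. Let $\xi\in\mathcal V$, and let $y\in\operatorname{dom}(g_0)$ satisfy the constraints of (1). By (4) we have $-z_i\le v_ig_i(y)-u_i^\top y$. Together with $\sum_iu_i=-B^\top w$, this gives

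$$
L(\zeta,\xi)\le\sum_{i=0}^{m_1}v_i\big(c_i+g_i(y)\big)+w^\top(r+By)\le c_0+g_0(y).
$$

Hence $L(\zeta,\xi)\le P(\zeta)$.

Conversely, let $\tau\le P(\zeta)$ be real. Give each $g_i$ its own copy $y_i$ of $y$, and apply Lemma 1 in the variable $s=(y,y_0,\dots,y_{m_1})$ with $h_0(s)=c_0+g_0(y_0)-\tau$ and the constraints

$$
c_i+g_i(y_i)\le0\quad(i\ge1),\qquad y-y_i=0\quad(i\ge0),\qquad r+By=0.
$$

Here $\mathcal C=\mathbb R^{n_y}\times\prod_i\operatorname{dom}(g_i)$. Condition (a) holds because $\tau\le P(\zeta)$. Condition (b) holds at $\bar s=(\bar y,\dots,\bar y)$ by Assumption 1, since relative interiors of products are taken factor by factor. We obtain $u$, $w$ and $v\ge0$ with $v_0=1$ such that

$$
\sum_{i=0}^{m_1}v_i\big(c_i+g_i(y_i)\big)+\sum_{i=0}^{m_1}u_i^\top(y-y_i)+w^\top(r+By)\ge\tau\qquad\text{on }\mathcal C.
$$

As $y$ is free, its coefficient vanishes, so $\sum_iu_i=-B^\top w$. What remains is

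$$
\sum_{i=0}^{m_1}\big(u_i^\top y_i-v_ig_i(y_i)\big)\le\sum_{i=0}^{m_1}v_ic_i+w^\top r-\tau.
$$

Take the supremum of the $i$-th term on the left over $y_i\in\operatorname{dom}(g_i)$, and call it $z_i$. The domains are nonempty and the $y_i$ vary independently, so each $z_i$ is finite and $\sum_iz_i$ obeys the same bound. By (4), this says that $\xi=(u,v,w,z)\in\mathcal V$ and $L(\zeta,\xi)\ge\tau$.

*The second identity.* Fix $\xi\in\mathcal V$ and write the affine function $L(\cdot,\xi)$ as $\alpha+\beta^\top\zeta$. Comparing coefficients with (3) shows that

$$
R(\xi)=\inf\{\alpha+d^\top\lambda:\ \lambda\ge0,\ D^\top\lambda\ge\beta\}.
$$

For any such $\lambda$ and any $\zeta\in\mathcal U$ we have $\beta^\top\zeta\le\lambda^\top D\zeta\le d^\top\lambda$. Hence $L(\zeta,\xi)\le R(\xi)$.

Conversely, let $\tau\ge\sup_{\zeta\in\mathcal U}L(\zeta,\xi)$ be real. Apply Lemma 1 in the variable $\zeta$ with $h_0(\zeta)=\tau-\alpha-\beta^\top\zeta$ and the constraints $D\zeta-d\le0$ and $-\zeta\le0$. Condition (a) holds by the choice of $\tau$, and (b) holds at any point of $\mathcal U$. We obtain $\lambda,\sigma\ge0$ such that

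$$
\tau-\alpha-\beta^\top\zeta+\lambda^\top(D\zeta-d)-\sigma^\top\zeta\ge0\qquad\text{for all }\zeta\in\mathbb R^{n_\zeta}.
$$

The coefficient of $\zeta$ must vanish and the constant term must be nonnegative. Thus $D^\top\lambda=\beta+\sigma\ge\beta$ and $\alpha+d^\top\lambda\le\tau$, so $R(\xi)\le\tau$.

In both parts $\tau$ was an arbitrary real bound, so (8) holds for infinite values as well. $\square$

Taking $\tau=R(\xi)$ in the last step shows that the infimum over $\lambda$ is attained whenever it is finite. The proof uses nothing about $r$ except that it is affine in $\zeta$ for fixed $x$. It therefore also applies to the equality constraints $A(x)\zeta+By=b(x)$ of the journal version (de Ruiter et al., 2023).

## 3. Discussion of the proof and the assumptions

### 3.1. Comparison with the earlier proofs

Theorem 1 contains two duality theorems as special cases. For $\mathcal U=\{0\}$, it says that a convex program and its conjugate dual have equal values under the Slater condition of Assumption 1. For $m_1=0$, $f_0=0$, $g_0(y)=y$ and the single equation $y=\beta^\top\zeta$, it is the duality theorem for a feasible linear program. A proof that cites these two theorems is brief because they contain its substance. Proofs should therefore be compared together with the results on which they rest.

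| Step | Earlier proofs | This proof |
|---|---|---|
| Finding $v,w$ | Lagrangian duality, classically via polyhedral separation (Rockafellar, 1970, Theorems 20.2, 21.2 and 28.2) | First use of Lemma 1 |
| Finding $u,z$ | Conjugate of a sum, classically via biconjugation and a closedness criterion (Rockafellar, 1970, Theorem 16.4) | The same use of Lemma 1 |
| Finding $\lambda$ | Linear programming duality | Second use of Lemma 1 |

Copying the variable $y$, which merges the first two rows, is a standard device (Boyd and Vandenberghe, 2004, §5.7). Inequality (6) is the familiar nearest-point argument for separation. The gain comes from keeping the points $s^k$. By (5), one of them violates all the constraints that carry a positive multiplier. This one observation does the work of both the polyhedral separation theorem and the closedness of finitely generated cones, which is the delicate step in geometric proofs of Farkas' lemma (Kager, 2022).

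### 3.2. Conventions in the statement

We made three conventions explicit. The following examples show that each is needed.

**Example 1 (Nonemptiness and feasibility).** Take $n_\zeta=n_y=p=1$, $m_1=0$, $f_0=0$, $g_0(y)=y$, $D=0$ and the equation $y=\zeta$. Then $\mathcal V$ is nonempty and forces $w=-1$. The constraint of (3) reads $0\ge1$, so (3) has value $+\infty$.

If $d=-1$, then $\mathcal U$ is empty and (1) has value $-\infty$. So $\mathcal U$ must be nonempty.

If $d=0$, then $\mathcal U=\mathbb R_+$ and (1) has value $+\infty$, in agreement with Theorem 1. Yet every $\zeta$ admits a recourse decision $y$, while no $\xi$ admits a $\lambda$. So for unbounded $\mathcal U$, feasibility has to refer to the worst-case cost and not only to the constraints. $\square$

For bounded $\mathcal U$, the equivalence also holds if feasibility refers only to the constraints. Every $\zeta$ then admits a $y$ by Assumption 1, and every $\xi$ admits a $\lambda$ because $R(\xi)<\infty$ by (8).

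**Example 2 (The perspective at zero).** Take $\mathcal U=\{0\}$, $n_y=2$, $m_1=1$, no equations, and all $f_i$ and $F_{i,l}$ equal to zero. Write $y=(y',y'')$. Let $g_0(y)=y'$, and let $g_1(y)=y''$ if $y'\ge0$ and $g_1(y)=\infty$ otherwise. Assumption 1 holds with $\bar y=(1,-1)$, and (1) has value $0$.

Membership of $\mathcal V$ forces $u_0=(1,0)$, $u_1=(-1,0)$ and $v_1=0$. If the perspective were set to $\infty$ whenever $v_1=0$ and $u_1\ne0$, then $\mathcal V$ would be empty and (3) would have value $-\infty$. That convention is correct for real-valued recourse functions, but extended-valued ones require (4). $\square$

## 4. Conclusion and future research

We have proved the dual reformulation of de Ruiter et al. from one lemma, for fixed closed convex recourse, nonempty polyhedral uncertainty sets and strong relatively complete recourse. The scenarios and the wait-and-see decisions of the dualized model both arise from limits of normalized least-squares violations.

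The argument gives no rate of convergence for these limits. A quantitative version might be useful for generating the dual scenarios from which de Ruiter et al. compute lower bounds.
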